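# Can we learn to do as well as following the AI?

Claude

*Autonomous unpublished manuscript*

## Minimax limits and a threshold at symmetric loss

**Abstract.** Ben-Michael et al. (2024) use a single-blinded experiment to learn when a human decision-maker should follow an AI recommendation. Their bound on the excess worst-case risk contains the error of an outcome model, even when the propensity score is known. We determine how far this bound can be improved in a balanced experiment, for a deterministic AI system and any VC class of rules containing the two constant rules. Under a margin condition, and when the outcome model is the less accurate nuisance model, we prove that their rate is minimax optimal among policies that choose between the human and the AI. It can be beaten by policies that may also show the recommendation to the human, and this is possible exactly when a false positive costs no more than a false negative. With $k$ covariate strata, $n$ cases and no modeling assumptions, the nuisance term is $k/n+(\ell-1)_+^2\sqrt{k/n}$ up to logarithms, where $\ell$ is the ratio of the two costs. Without the option of showing the recommendation, it is $\sqrt{k/n}$ up to logarithms for every $\ell$. The improvement comes from a lottery that, for $\ell\le 1$, depends only on how often the human overrides the AI.

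## 1 Introduction

An organization with an AI system can handle a case in three ways. It can leave the case to a human, show the human the AI recommendation, or follow the recommendation automatically. Ben-Michael et al. (2024) compare these systems using an experiment that randomizes only between the first two. The difference in classification risk between those two systems is identified. The effect of following the AI can only be bounded, because a judge who detains an arrestee hides what would have happened on release.

These authors learn a rule for following the AI by minimizing the upper bound over a policy class. Suppose the class has VC dimension $v$ and the propensity score is known. Their Theorem 6 then bounds the excess worst-case risk at the rate

$$\sqrt{v/n}+(\epsilon_D+\epsilon_Y)^{1+\alpha}.\tag{1}$$

Here $\epsilon_D$ and $\epsilon_Y$ are the uniform errors of models for the judge's decisions and for the outcomes, and $\alpha$ is a margin exponent. Their rule for showing the recommendation has no such second term.

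In this paper, we ask whether any procedure can reach the same benchmark without this term. The answer depends on the available systems and on the loss $\ell$ of a false positive relative to a false negative. Table 1 summarizes it.

| Available systems | Loss ratio | Black-box models | $k$ strata, no models |
|---|---|---|---|
| Human or AI | any $\ell$ | $\epsilon_Y^{1+\alpha}$ | $\sqrt{k/n}$ |
| All three | $\ell>1$ | $\epsilon_Y^{1+\alpha}$ | $\sqrt{k/n}$ |
| All three | $\ell=1$ | $\epsilon_D\,\epsilon_Y^{\alpha}$ | $k/n$ |
| All three | $\ell<1$ | $\epsilon_D^{1+\alpha}$ | $k/n$ |

**Table 1.** The term added to $\sqrt{v/n}$ in the minimax regret, for fixed $\ell$ under Assumptions 1 and 2. The third column is exact up to constants under the conditions of Theorem 2, which include $\max(\epsilon_D,\sqrt{v/n})\le\epsilon_Y$. The fourth is exact up to powers of $\log k$ for $k,v\le n$ (Theorem 3).

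The first two rows show that (1) cannot be improved for the original problem, or for any use of the three systems when $\ell>1$. The last two rows improve on it, and the improvements are themselves optimal. For $\ell<1$ the outcome model can be arbitrarily wrong at no cost in rate. The threshold $\ell=1$ is the ordinary misclassification rate.

### 1.1 An illustration from pretrial decisions

Take a group of arrestees whom the AI would release. Suppose that the judge detains 10% of them, with or without seeing the recommendation. Consider the two most extreme findings that an experiment could produce, measuring risk relative to the unassisted judge.

- The unassisted judge detains only safe arrestees, and the assisted judge only risky ones. Following the AI is then certified to lower the risk by $0.1\ell$. Showing the recommendation lowers it by $0.1(1+\ell)$.
- The roles are reversed. The bound for following the AI is then an increase of $0.1$. Showing the recommendation increases the risk by $0.1(1+\ell)$.

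Now show the recommendation on the toss of a fair coin. The risk changes by $-0.05(1+\ell)$ in the first case and by $+0.05(1+\ell)$ in the second. In both cases, this matches or beats the bound for following the AI exactly when $\ell\le1$. The coin does not need to know which case holds.

With unequal detention rates, the coin should be biased by the share of overrides that occur in the control arm. In the Dane County experiment, the judge overrode a release recommendation 89 times in the control arm and 70 times in the treatment arm (Ben-Michael et al., 2024, Table 1). If these cases formed a single stratum, the recommendation would be shown with probability $89/159\approx0.56$.

### 1.2 Related literature

Policy learning with partially identified values is studied by Pu and Zhang (2021), D'Adamo (2023) and Ben-Michael (2025), and with selective labels by Chen et al. (2023). These works estimate the bounds and optimize the estimate. The margin analysis behind (1) goes back to Audibert and Tsybakov (2007) and also appears in D'Adamo (2023) and Ben-Michael (2025). Our improved procedures never estimate the nonsmooth bound. They replace it by the identified risk of a different action.

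Rules that assign an instrument, rather than a treatment, are studied by Qiu et al. (2021). Noti and Chen (2022), McLaughlin and Spiess (2024) and Giacchetta et al. (2026) study when to give advice to a human. Manski (2009) and Cui (2021) randomize treatments to hedge against unidentified quantities, whereas our lottery hedges against an identified function that is hard to estimate. Its weights are the limiting allocation of Zelen's (1969) play-the-winner rule, with an override counted as a failure. To our knowledge, the threshold at $\ell=1$ and the resulting rates are new.

Our lower bounds build on three established tools. The black-box formulation is due to Balakrishnan et al. (2023). Moment matching for nonsmooth functionals comes from Lepski et al. (1999) and Cai and Low (2011). The $\sqrt{v/n}$ term is classical (Kitagawa and Tetenov, 2018). A lower bound for estimating a functional is not enough here, because a learner may leave the policy class and exploit the data in each stratum.

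## 2 The Learning Framework

### 2.1 Design and assumptions

For each case, $X\in\mathcal X$ denotes covariates, $A$ the AI recommendation, and $Z$ whether the recommendation is shown. The decision is $D=D(Z)$, where $1$ means detention and $0$ means release. The outcome is $Y=Y(D)$, where $1$ means misconduct. All variables other than $X$ are binary. Writing $Y(d)$ without $z$ expresses single-blinding.

**Assumption 1 (Balanced single-blinded experiment).** We observe $n\ge3$ independent copies of $(X,Z,D,(1-D)Y)$. The variable $Z$ is a fair coin independent of $(X,D(0),D(1),Y(0),Y(1))$. The recommendation $A$ is a known function of $X$.

**Assumption 2 (Policy class).** The class $\Pi$ of rules $\pi:\mathcal X\to\{0,1\}$ is countable, has VC dimension $v\le n$, and contains both constant rules.

Let $\mathcal X_0=\{x:A=0\}$. A false negative costs $1$ and a false positive costs $\ell\in[1/L,L]$, for a fixed $L\ge2$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $L$. We write $u_+=\max(u,0)$ and $u_-=(-u)_+$.

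### 2.2 Worst-case risk and regret

Suppressing the argument $x$, define

$$d_z=\Pr(D=1\mid Z=z,X=x),\qquad t_z=\Pr(D=0,Y=0\mid Z=z,X=x),\qquad \tau=t_1-t_0 .$$

The unidentified probability $\zeta=\Pr(Y(0)=0\mid X=x)$ satisfies $\max_zt_z\le\zeta\le\min_z(t_z+d_z)$ (Manski, 1990). In particular, we have the instrumental inequality (Pearl, 1995)

$$-d_1\le\tau\le d_0.\tag{2}$$

Conversely, take any nonnegative $(d_0,d_1,t_0,t_1)$ satisfying (2) and $d_z+t_z\le1$, and any $\zeta$ in this interval. These values determine a joint law of $(Y(0),D(z))$ for each $z$. Making $D(0)$ and $D(1)$ independent given $Y(0)$ realizes both laws. We can therefore specify examples by such quadruples.

The conditional risk of arm $z$ is $(1-d_z-t_z)+\ell(\zeta-t_z)$. The risk of release is $1-\zeta$, and that of detention is $\ell\zeta$. Relative to the human alone, showing the recommendation thus changes the risk by

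$$\Delta=d_0-d_1-(1+\ell)\tau ,$$

and following it changes the risk by at most

$$U=\begin{cases}d_0-(1+\ell)\tau_+=\min(d_0,\ d_1+\Delta),&A=0,\\ \ell t_0-(1-d_0-t_0),&A=1.\end{cases}\tag{3}$$

This is the function $U_0$ of Ben-Michael et al. (2024, Theorem 3). It is attained at $\zeta=\max_zt_z$, and it is the exact change when $A=1$. By (2), $|\Delta|\le L(d_0+d_1)$.

A *policy* $(p,q)$ shows the recommendation with probability $p(x)$, follows it with probability $q(x)$, and otherwise leaves the human alone. Its worst-case risk relative to the human alone, and the benchmark, are

$$V(p,q)=\mathbb E[p(X)\Delta(X)+q(X)U(X)],\qquad V^*=\inf_{\pi\in\Pi}V(0,\pi).$$

A *learner* maps the data, possibly at random, to a policy $(\hat p,\hat q)$. Its *regret* is $\mathbb E\,V(\hat p,\hat q)-V^*$. A learner is *follow-only* if $\hat p=0$. We do not require $\hat q\in\Pi$.

### 2.3 Discussion

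The benchmark $V^*$ is the one used in (1). It is the improvement that the best rule in $\Pi$ can certify, which may be smaller than that rule's true improvement.

Like the original bound, (3) does not use the outcomes of detained cases. If these are recorded, they can sometimes give tighter bounds (Balke and Pearl, 1997), and we make no claim about competing with those. Our lower bounds are unaffected, because all our examples may take $Y(1)\equiv0$.

## 3 Replacing Automatic Release with a Lottery

### 3.1 The threshold

Fix $x\in\mathcal X_0$. Suppose that, instead of following the recommendation, we show it with probability $\lambda$. The cost of this substitution is

$$G_x(\lambda)=\lambda\Delta(x)-U(x).$$

By (3), $\min(0,\Delta)\le U$, so the substitution costs nothing to someone who knows the sign of $\Delta$. The next theorem shows when the override rates alone are enough.

**Theorem 1 (Threshold at symmetric loss).** *Under Assumption 1, let $x\in\mathcal X_0$ and $d_0+d_1>0$. Put*

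$$\lambda^*=\frac{d_0}{d_0+d_1},\qquad H=\frac{d_0d_1}{d_0+d_1}.$$

*Then $G_x(\lambda^*)\le(\ell-1)H$. If $d_0,d_1\le1/2$, then for every $\lambda\in[0,1]$ some distribution with these override rates has $G_x(\lambda)\ge(\ell-1)H$.*

If $d_0=d_1=0$, then $G_x\equiv0$. Hence, for $\ell\le1$, the guarantee of any rule for following the AI is matched by a policy that never forces a release. The threshold moves when the experiment has more arms.

**Proposition 1 (Several arms).** *Consider $M\ge2$ randomized single-blinded arms with override rates $d_z\in(0,1/2]$ at $x\in\mathcal X_0$. There is a lottery over arms whose risk difference is at most the sharp upper bound for following the AI, whatever the outcome distribution, if and only if $\ell\le1/(M-1)$. Weights proportional to $1/d_z$ then suffice.*

### 3.2 Estimation

Split the sample into three folds of size $n'=\lfloor n/3\rfloor$. Let $\hat\lambda:\mathcal X_0\to[0,1]$ be constructed without the third fold. Define

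$$W=(1-D)\{(1+\ell)Y-\ell\},\qquad \Gamma^\Delta=2(2Z-1)W,\qquad \Gamma=(1-A)\hat\lambda(X)\Gamma^\Delta-2A(1-Z)W .$$

Given $X$, the mean of $\Gamma^\Delta$ is $\Delta$. The mean of $\Gamma$ is $\hat\lambda\Delta$ when $A=0$ and $U$ when $A=1$.

The *lottery learner* chooses $\hat\pi\in\Pi$ to minimize $\sum_i\pi(X_i)\Gamma_i$ over the third fold, and returns

$$\hat p=\hat\pi\,(1-A)\,\hat\lambda,\qquad \hat q=\hat\pi A .$$

The difference in risk between this policy and the human alone is point identified. It remains to choose $\hat\lambda$.

## 4 Minimax Rates

### 4.1 Learning with black-box nuisance models

The decision model is $m^D(z,x)=d_z(x)$, and the outcome model is $m^Y(z,x)=\Pr(Y=1\mid D=0,Z=z,X=x)$. The learner receives fixed $[0,1]$-valued functions $\hat m=(\hat m^D,\hat m^Y)$ and error bounds $\epsilon_D,\epsilon_Y$.

Let $\mathcal P(\hat m)$ consist of the distributions satisfying Assumption 1 and two further conditions. First, $|\hat m^D-m^D|\le\epsilon_D$ and $|\hat m^Y-m^Y|\le\epsilon_Y$ almost surely, wherever the models are defined. Second, for all $t>0$,

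$$\Pr(A=0,\ |\tau|\le t)\le C_0t^\alpha,\qquad \Pr(A=0,\ |d_0-d_1-\tau|\le t)\le C_0t^\alpha .\tag{4}$$

These are the two margin conditions of Ben-Michael et al. (2024). We also allow $\alpha=0$, which imposes no restriction. Define

$$\mathfrak R=\sup_{\hat m}\ \inf_{\text{learners}}\ \sup_{P\in\mathcal P(\hat m)}\ \text{regret},$$

and define $\mathfrak R_{\rm follow}$ in the same way with follow-only learners.

**Theorem 2 (Black-box rates).** *Suppose that Assumptions 1 and 2 hold, $\mathcal X_0$ is infinite, and $\max(\epsilon_D,\sqrt{v/n})\le\epsilon_Y\le1$. Let $\alpha\ge0$, and let $C_0$ exceed a constant depending on $(L,\alpha)$. Put $h=\epsilon_Y$ if $\ell\ge1$, and $h=\min\{\epsilon_Y,\epsilon_D/(1-\ell)\}$ if $\ell<1$. Then*

$$\mathfrak R_{\rm follow}\asymp\sqrt{v/n}+\epsilon_Y^{1+\alpha},\qquad \mathfrak R\asymp\sqrt{v/n}+h^\alpha\{\epsilon_D+(\ell-1)_+\epsilon_Y\},$$

*with constants depending only on $(L,\alpha,C_0)$.*

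The optimal lottery is explicit. Let $\hat d_z=\hat m^D(z,\cdot)$, and let $\hat\tau$ be the plug-in estimate of $\tau$.

- If $|\hat\tau|>4\epsilon_Y$, set $\hat\lambda=\mathbb 1\{\hat\tau>0\}$.
- Otherwise, add $\epsilon_D$ to the larger of $\hat d_0,\hat d_1$ and subtract it from the other, truncating at zero. Call the results $\tilde d_0,\tilde d_1$, and set $\hat\lambda=\tilde d_0/(\tilde d_0+\tilde d_1)$, with $0/0=1/2$.

For example, take $\alpha=1$ and fix $v$. When $\ell<1$, root-$n$ regret requires only $\epsilon_D=O(n^{-1/4})$, even if $\epsilon_Y=1$. When $\ell>1$, it requires $\epsilon_Y=O(n^{-1/4})$, even if the decision model is known.

### 4.2 Learning without nuisance models

We next suppose that $\mathcal X_0$ consists of $k$ strata, and we give the learner only the data. Let $\mathfrak R^{(k)}$ and $\mathfrak R^{(k)}_{\rm follow}$ be the minimax regrets over all distributions satisfying Assumption 1.

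**Theorem 3 (Rates with $k$ strata).** *Under Assumptions 1 and 2, let $2\le k\le n$ and*

$$\psi=\frac kn+(\ell-1)_+^2\sqrt{\frac kn}.$$

*Then*

$$c\Big(\sqrt{v/n}+\frac{\psi}{\log^3k}\Big)\le\mathfrak R^{(k)}\le C\big(\sqrt{v/n}+\psi\big),$$

$$c\Big(\sqrt{v/n}+\frac{\sqrt{k/n}}{\log^2k}\Big)\le\mathfrak R^{(k)}_{\rm follow}\le C\big(\sqrt{v/n}+\sqrt{k/n}\big).$$

For fixed $v$ and $\ell\le1$, root-$n$ regret is therefore attainable with order $\sqrt n$ strata. For fixed $\ell>1$, and for follow-only learners, it requires a bounded number of strata.

To define the lottery, let $N_z$ count the first-fold cases with $X=x$, $Z=z$ and $D=1$, and let $N=N_0+N_1$. Turn each second-fold case at $x$ into a random sign with conditional mean $-\Gamma^\Delta/(2L)$. Let $S$ be the majority of these signs, dropping one if their number is even, with $S=0$ if there are none. Set

$$\hat\lambda(x)=\begin{cases}N_0/N,&\ell\le1,\\[2pt] \dfrac{N_0}{N}+S\,\dfrac{N_0N_1}{N(N-1)},&1<\ell\le5/4,\\[6pt] \mathbb 1\{S=1\},&\ell>5/4.\end{cases}\tag{5}$$

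In the first two cases, use $\hat\lambda(x)=1/2$ if $N\le1$. In all cases $\hat\lambda(x)\in[0,1]$.

The rate $k/n$ arises because $G_x$ is affine and $N_0/N$ is unbiased for $\lambda^*$. Noise in the lottery costs nothing in expectation. The only loss comes from strata with fewer than two observed overrides. The same mechanism works with continuous covariates.

**Corollary 1 (A smooth judge and arbitrary outcomes).** *Under Assumptions 1 and 2, let $\mathcal X_0=[0,1]^s$, and consider all distributions for which $d_0$ and $d_1$ are $1$-Lipschitz on $\mathcal X_0$.*

*(a) If $\ell\le1$, the minimax regret is at most $C(\sqrt{v/n}+n^{-1/(s+1)})$, where $C$ also depends on $s$.*

*(b) If $\ell>1$, it is at least $c(\ell-1)$ for every $n$.*

*(c) For follow-only learners, it is at least $c$ for every $n$ and $\ell$.*

For fixed $\Pi$, the benchmark is thus uniformly learnable in this model if and only if $\ell\le1$.

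## 5 Concluding Remarks

The nuisance term in (1) is a real feature of choosing between a human and an AI. Once the recommendation may also be shown, its size depends on the loss function. Up to symmetric loss, counts of the judge's overrides can replace an outcome model. Beyond symmetric loss they cannot, even when the override rates are known exactly.

Theorem 3 leaves logarithmic gaps, which we have not closed. Our guarantees are in expectation over the sample, and they concern balanced experiments with a deterministic AI system. Unknown propensity scores, and minimax rates for the multi-arm designs of Proposition 1, remain to be studied.

# Supplementary Appendix

## S1 Useful Lemmas

The first two lemmas serve the upper bounds.

**Lemma S1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) The regret of the lottery learner is at most*

$$C\sqrt{v/n}+\int_{\mathcal X_0}\big\{\mathbb E\,G_x(\hat\lambda(x))\big\}_+\,dP(x).$$

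*(b) For any $\hat g:\mathcal X_0\to\{0,1\}$ constructed without the third fold, there is a follow-only learner with regret at most*

$$C\sqrt{v/n}+C\int_{\mathcal X_0}\mathbb E\big[\tau_+(x)-\hat g(x)\tau(x)\big]\,dP(x).$$

**Lemma S2.** *Let $S$ be the majority, as defined in Section 4.2, of $N'$ independent signs with mean $\theta$. Then*

$$\theta\,\mathbb ES\ge\tfrac14|\theta|\min\big(1,|\theta|\sqrt{N'}\big),\qquad |\theta|\Pr(S\ne\operatorname{sign}\theta)\le C(N'+1)^{-1/2}.$$

The remaining lemmas serve the lower bounds. Call $x_0\in\mathcal X_0$ *neutral* if $D(0)=1$, $D(1)=0$ and $\Pr(Y(0)=1\mid x_0)=\ell/(1+\ell)$ there. At a neutral point $U=\Delta=0$, and both $\tau$ and $d_0-d_1-\tau$ are at least $1/(1+L)$.

**Lemma S3.** *Let $\Pi$ contain both constant rules. Give mass $\mu/k$ to each of $x_1,\dots,x_k\in\mathcal X_0$, and any remaining mass to a neutral point. In world $\pm$, draw the quadruples $\vartheta_j=(d_0,d_1,t_0,t_1)(x_j)$ independently from a prior $\nu_\pm$. Suppose that $|U|,|\Delta|\le B$ under both priors, and that for some $g\geq 0$,*

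$$\int U\,d\nu_+\le-g,\qquad\int U\,d\nu_-\ge g,\qquad\int\Delta\,d\nu_\pm=0 .$$

*Let $T$ be the total variation distance between the laws of the data in the two worlds. Let $\iota$ bound, for each world and each $j$, the total variation distance between the laws of the data given any two values of $\vartheta_j$. Then every learner has worst-case regret, over the distributions so generated, at least*

$$\tfrac{\mu}{2}\{g(1-T)-4B\iota\}.$$

*For follow-only learners, the condition on $\int\Delta\,d\nu_\pm$ is not needed.*

**Lemma S4.** *In the settings of Theorems 2 and 3, all four minimax regrets are at least $c\sqrt{v/n}$.*

**Lemma S5.** *Let $K\geq2$ be even, $b\in(0,1)$ and $\omega=\min(b,1-b)$. There are probability measures $\nu_\pm$ on $[-1,1]$ with the same first $K$ moments such that $\int u_+\,d\nu_\pm=b\pm\delta$, where $c\,\omega/K\le\delta\le1$. If $b<1/2$, the measures can be taken symmetric about zero, with $\omega=\min(b,1-2b)$ instead.*

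## S2 Proofs

### S2.1 Proofs of Theorem 1 and Proposition 1

Put $a_0=(1-\lambda)d_0$, $a_1=\lambda d_1$ and $w=(1-\lambda)\tau_++\lambda\tau_-$. Substituting the formulas for $\Delta$ and $U$ gives

$$G_x(\lambda)=(1+\ell)w-a_0-a_1.\tag{S1}$$

By (2), $w\le a_0$ if $\tau\ge0$, and $w\le a_1$ if $\tau\le0$. Hence

$$G_x(\lambda)\le\max(\ell a_0-a_1,\ \ell a_1-a_0).\tag{S2}$$

At $\lambda^*$ we have $a_0=a_1=H$, which proves the first claim.

If $d_0,d_1\le1/2$, the choices $(t_0,t_1)=(0,d_0)$ and $(d_1,0)$ are feasible and attain the two terms in (S2). If $\lambda\le\lambda^*$, then $a_0\ge H\ge a_1$, so the first term is at least $(\ell-1)H$. If $\lambda\ge\lambda^*$, the second term is. This proves Theorem 1.

With $M$ arms, the risk differences between arms do not depend on $\zeta$, and the worst case for the AI is again $\zeta=\max_zt_z$. Put $w_z=\max_{z'}t_{z'}-t_z$. The risk difference of a lottery $(\lambda_z)$, minus the bound for the AI, is

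$$\sum_z\lambda_z\{(1+\ell)w_z-d_z\}.$$

The possible vectors $(w_z)$ are exactly those with $0\le w_z\le d_z$ and $\min_zw_z=0$, since each is realized by $t_z=1/2-w_z$. With $a_z=\lambda_zd_z$, the maximum over these vectors is $\ell\sum_za_z-(1+\ell)\min_za_z$. We have $\sum_za_z>0$ and $\sum_za_z\ge M\min_za_z$, with equality when $\lambda_z\propto1/d_z$. The maximum can therefore be made nonpositive if and only if $\ell M\le1+\ell$. ∎

### S2.2 Proofs of the lemmas

**Lemma S1.** For $|\Gamma|\le B$, symmetrization, contraction and the VC entropy bound give

$$\mathbb E\sup_{\pi\in\Pi}\Big|\frac1{n'}\sum_i\pi(X_i)\Gamma_i-\mathbb E[\pi(X)\Gamma]\Big|\le CB\sqrt{v/n'}$$

(Wainwright, 2019, Chapters 4–5). We apply this conditionally on $\hat\lambda$.

For (a), $V(\hat p,\hat q)$ is the population mean of $\hat\pi\Gamma$. For a fixed $\pi\in\Pi$, the population mean of $\pi\Gamma$ is $V(0,\pi)+\int_{\mathcal X_0}\pi\,G_x(\hat\lambda)\,dP$. Since $\hat\pi$ minimizes the empirical mean,

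$$\mathbb E\,V(\hat p,\hat q)\le V(0,\pi)+C\sqrt{v/n}+\int_{\mathcal X_0}\pi(x)\,\mathbb E\,G_x(\hat\lambda(x))\,dP(x).$$

Bound the integrand by $\{\mathbb E\,G_x(\hat\lambda(x))\}_+$ and take the infimum over $\pi$.

For (b), let $\Gamma^\tau=2(2Z-1)(1-D)(1-Y)$, which has conditional mean $\tau$. On $\mathcal X_0$, replace $\Gamma$ by $2(1-Z)D-(1+\ell)\hat g\,\Gamma^\tau$. Its conditional mean is $U+(1+\ell)(\tau_+-\hat g\tau)\ge U$. Return $(0,\hat\pi)$ and repeat the argument. ∎

**Lemma S2.** The case $N'=0$ is immediate. Otherwise, the majority uses $2j+1\ge N'/2$ signs. The function $\theta\mapsto\mathbb ES$ is odd, with derivative

$$(2j+1)\binom{2j}{j}4^{-j}(1-\theta^2)^j\ge0 .$$

We have $\binom{2j}{j}4^{-j}\ge(4j+2)^{-1/2}$. Also, $(1-\theta^2)^j\ge1/2$ for $\theta^2\le1/(2j+1)$. On that range the derivative is at least $\sqrt{(2j+1)/8}$, and integration gives the first claim. Hoeffding's inequality gives $\Pr(S\ne\operatorname{sign}\theta)\le e^{-N'\theta^2/4}$, which implies the second. ∎

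**Lemma S3.** Let $f\in[0,1]$ be a possibly randomized function of the data, and let $|F|\le B$. The function $\mathbb E[f\mid\vartheta_j]$ varies by at most $\iota$. Therefore, in either world,

$$\big|\mathbb E[fF(\vartheta_j)]-\mathbb Ef\;\mathbb EF(\vartheta_j)\big|\le B\iota .\tag{S3}$$

Use a subscript $j$ for values at $x_j$. Comparing with the rule $\pi\equiv1$ in world $+$ and with $\pi\equiv0$ in world $-$, we see that $V(\hat p,\hat q)-V^*$ is at least

$$\frac\mu k\sum_j\{\hat p_j\Delta_j-(1-\hat q_j)U_j\}\qquad\text{and}\qquad\frac\mu k\sum_j\{\hat p_j\Delta_j+\hat q_jU_j\},$$

respectively. Let $\bar q=k^{-1}\sum_j\hat q_j$, and apply (S3) to each product. The two Bayes regrets sum to at least

$$\mu\{g(1-\mathbb E_+\bar q+\mathbb E_-\bar q)-4B\iota\}\ge\mu\{g(1-T)-4B\iota\}.$$

If $\hat p=0$, the terms in $\Delta$ are absent. ∎

**Lemma S4.** Let $X$ be uniform on $v$ points shattered by $\Pi$. Set $D(0)=1-A$ and $D(1)=A$. Let

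$$\Pr(Y(0)=1\mid x_j)=\frac{\ell}{1+\ell}+\xi_j\gamma,\qquad\xi\in\{-1,1\}^v,\qquad\gamma=c\sqrt{v/n}.$$

For small $c$, these probabilities are bounded away from $0$ and $1$, so (4) holds for large $C_0$. The decision model does not depend on $\xi$, and the outcome model is within $\gamma\le\epsilon_Y$ of a constant. All these distributions therefore lie in a single class $\mathcal P(\hat m)$.

At $x_j$ we have $U=\Delta=(1-2A)(1+\ell)\xi_j\gamma$. By shattering,

$$V(\hat p,\hat q)-V^*=\frac{(1+\ell)\gamma}{v}\sum_j\big|\hat p_j+\hat q_j-\mathbb 1\{U_j<0\}\big| .$$

Flipping one $\xi_j$ changes the law of the data by at most $Cn\gamma^2/v$ in Kullback–Leibler divergence. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Under a uniform $\xi$, each absolute value then has mean at least $1/4$. ∎

**Lemma S5.** Let $e_K$ be the uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $K$. Bernstein's theorem gives $e_K\ge c/K$. By Cai and Low (2011, Lemma 1), there are symmetric probability measures $\nu'_\pm$ on $[-1,1]$ with the same first $K$ moments whose integrals of $|u|$ differ by $2e_K$. Thus $\int u_+\,d\nu'_\pm=b'\pm e_K/2$ for some $b'\in[0,1/2]$.

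Set $\nu_\pm=\omega\nu'_\pm+(1-\omega)\nu_0$, where $\nu_0$ is supported on $\{-1,0,1\}$ and gives mass $(b-\omega b')/(1-\omega)$ to the point $1$. For the first choice of $\omega$, this mass lies in $[0,1]$. For the second it lies in $[0,1/2]$, so $\nu_0$ can be taken symmetric. In both cases $\delta=\omega e_K/2$. ∎

### S2.3 Proof of Theorem 2

**Upper bounds.** Since $t_z=(1-m^D)(1-m^Y)$, we have $|\hat\tau-\tau|\le4\epsilon_Y$. With $\hat g=\mathbb 1\{\hat\tau>0\}$, it follows that $\tau_+-\hat g\tau\le4\epsilon_Y\mathbb 1\{|\tau|\le4\epsilon_Y\}$. Lemma S1(b) and (4) give the bound on $\mathfrak R_{\rm follow}$.

Now consider the lottery of Section 4.1. If $|\hat\tau|>4\epsilon_Y$, then $\hat\tau$ has the correct sign. Thus $w=0$ in (S1), and $G_x\le0$.

Otherwise $w\le|\tau|\le8\epsilon_Y$. Expression (S1) is invariant under $(\lambda,d_0,d_1,\tau)\mapsto(1-\lambda,d_1,d_0,-\tau)$, so we may assume that $\hat d_0$ is the value that was increased. Then $\hat\lambda\ge1/2$ and $(1-\hat\lambda)\tilde d_0=\hat\lambda\tilde d_1$. Consequently,

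$$a_1-a_0=\hat\lambda(d_1-\tilde d_1)+(1-\hat\lambda)(\tilde d_0-d_0)\in[0,2\epsilon_D].$$

There are two cases.

- If $\tau\ge0$, then $w\le a_0\le a_1$, so $G_x\le(\ell-1)w$.
- If $\tau<0$, then $|\tau|/2\le w\le a_1\le a_0+2\epsilon_D$, so $G_x\le(\ell-1)w+2\epsilon_D$.

When $\ell<1$, a positive value of $G_x$ thus requires $|\tau|<4\epsilon_D/(1-\ell)$. For every $\ell$, we conclude that

$$G_x(\hat\lambda)\le\{2\epsilon_D+8(\ell-1)_+\epsilon_Y\}\,\mathbb 1\{|\tau|\le8h\}.$$

If $h=0$, the right side vanishes. Otherwise apply (4). In both cases Lemma S1(a) gives the bound on $\mathfrak R$.

**Lower bound for all learners.** By Lemma S4, only the nuisance term remains, and we may assume $h>0$. Note that $\epsilon_D\le h\le\epsilon_Y$. We apply Lemma S3 with

$$\mu=h^\alpha,\qquad r=\frac h8,\qquad e=\frac{2+\ell}{2+2\ell}\cdot\frac{\epsilon_D}{8},\qquad t_0=\frac12 .$$

For a fair sign $\xi$, define the priors by

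$$\nu_+:\ (d_0,d_1,\tau)=\big(r+\xi e,\ r-\xi e,\ \xi(r+e)\big),\qquad \nu_-:\ (d_0,d_1,\tau)=\Big(r,\ r,\ \frac{\xi r}{1+\ell}\Big).$$

*Membership in $\mathcal P(\hat m)$.* Both priors satisfy (2), and $d_z,|\tau|\le2r\le1/4$, so the quadruples are feasible. Take $\hat m^D=r$ and $\hat m^Y=1/2$ at $x_1,\dots,x_k$, and take the true values at the neutral point. Then $|m^D-\hat m^D|\le e\le\epsilon_D$, and

$$|m^Y-\tfrac12|\le\frac{d_z/2+|\tau|}{1-d_z}\le4r\le\epsilon_Y .$$

Since $r-e\ge r\ell/(2+2\ell)$, both $|\tau|$ and $|d_0-d_1-\tau|$ are at least $ch$ at each $x_j$. These points have total mass $h^\alpha$, so (4) holds for large $C_0$.

*Separation.* Under both priors, $(d_0,d_1,\tau)$ has mean $(r,r,0)$. Hence $\int\Delta\,d\nu_\pm=0$. Also, $\int U\,d\nu_-=r/2$, and

$$\int U\,d\nu_+=-\frac{(\ell-1)h+(1+\ell/2)\epsilon_D}{16}\le-\frac{(\ell-1)_+h+\ell\epsilon_D/2}{16}.$$

The inequality uses $(1-\ell)h\le\epsilon_D$. We may therefore take $g=c\{\epsilon_D+(\ell-1)_+\epsilon_Y\}$.

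*Indistinguishability.* The law of one observation at $x_j$ is affine in $(d_0,d_1,\tau)$. If no $x_j$ is sampled twice, the data thus have the same conditional law in both worlds. This gives $T\le n^2/k$. If $x_j$ is not sampled, the data do not depend on $\vartheta_j$, so $\iota\le n/k$. Letting $k\to\infty$ in Lemma S3 yields $\mathfrak R\ge\mu g/2$.

**Lower bound for follow-only learners.** For $\ell>2$, the claim follows from $\mathfrak R_{\rm follow}\ge\mathfrak R$. For $\ell\le2$, take

$$\mu=\epsilon_Y^\alpha,\qquad d_0=d_1=r=\frac{\epsilon_Y}{8},\qquad t_0=\frac12,\qquad \kappa=\frac{1+\ell/3}{1+\ell}.$$

Under $\nu_+$, let $\tau=r$ with probability $\kappa$, and $\tau=-r$ otherwise. Under $\nu_-$, let $\tau=(2\kappa-1)r$, which is at least $r/9$. The two priors have equal means, and $\int U\,d\nu_\pm=\mp\ell r/3$. Membership and indistinguishability hold as above, with $\epsilon_Y$ in place of $h$. Lemma S3 gives $\mathfrak R_{\rm follow}\ge c\,\epsilon_Y^{1+\alpha}$. ∎

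### S2.4 Proof of Theorem 3

**Upper bounds.** Fix $x\in\mathcal X_0$ with $m=n'\Pr(X=x)>0$. We show that the lottery (5) satisfies

$$\mathbb E\,G_x(\hat\lambda)\le C\{m^{-1}+(\ell-1)_+^2m^{-1/2}\}.\tag{S4}$$

Averaging over $x$ turns $m^{-1}$ into at most $k/n'$. By Cauchy–Schwarz, it turns $m^{-1/2}$ into at most $\sqrt{k/n'}$. Lemma S1(a) then gives the result.

Let $N'$ be the number of second-fold cases at $x$. Given $N'$, their signs are independent with mean $\theta=-\Delta/(2L)$. We repeatedly use the inequality $\mathbb E(1+R)^{-1}\le1/\mathbb ER$ for a binomial variable $R$. Put $d=d_0+d_1$. We may assume $d>0$, because otherwise $G_x\equiv0$.

*Case $\ell\le5/4$.* The count $N$ is binomial with mean $md/2$. Hence

$$\Pr(N\le1)\le2\,\mathbb E(1+N)^{-1}\le\frac{4}{md}.$$

Given $N$, the count $N_0$ is binomial with success probability $\lambda^*$, independently of $S$. Set $S=0$ when $\ell\le1$. On $\{N\ge2\}$ we then have

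$$\mathbb E[\hat\lambda\mid N]=\lambda^*+\lambda^*(1-\lambda^*)\,\mathbb ES .$$

The function $G_x$ is affine with slope $\Delta$, and $|\Delta|\le Ld$. Therefore

$$\mathbb E\,G_x(\hat\lambda)\le G_x(\lambda^*)+\lambda^*(1-\lambda^*)\,\Delta\,\mathbb ES+\frac{4L}{m}.\tag{S5}$$

For $\ell\le1$, Theorem 1 now gives (S4).

For $1<\ell\le5/4$, equation (3) gives

$$G_x(\lambda^*)=\max\{\lambda^*(\Delta-d),\ (1-\lambda^*)(-\Delta-d)\},$$

which is nonpositive unless $|\Delta|>d$. Theorem 1 states that $G_x(\lambda^*)\le(\ell-1)\lambda^*(1-\lambda^*)d$. Together, these imply $G_x(\lambda^*)\le(\ell-1)\lambda^*(1-\lambda^*)|\Delta|$. By Lemma S2, the first two terms of (S5) sum to at most

$$\lambda^*(1-\lambda^*)\;\mathbb E\Big[\,|\Delta|\Big\{\ell-1-\tfrac14\min\Big(1,\frac{|\Delta|\sqrt{N'}}{2L}\Big)\Big\}\Big].$$

If $N'\ge1$, the integrand is positive only when $|\Delta|<8L(\ell-1)/\sqrt{N'}$. It is therefore at most $8L(\ell-1)^2/\sqrt{N'}$. If $N'=0$, which has probability at most $1/m$, it is at most $L$. Since $\mathbb E[N'^{-1/2};N'\ge1]\le\sqrt{2/m}$, we obtain (S4).

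*Case $\ell>5/4$.* By (3),

$$G_x(\hat\lambda)\le\hat\lambda\Delta-\min(0,\Delta)\le|\Delta|\,\mathbb 1\{S\ne\operatorname{sign}\theta\}.$$

Lemma S2 bounds the expectation by $Cm^{-1/2}$. This gives (S4), because $(\ell-1)^2>1/16$.

*Follow-only learners.* Form the signs with conditional mean $\Gamma^\tau/2$ instead, and let $\hat g=\mathbb 1\{S=1\}$. Lemma S2 gives $\mathbb E[\tau_+-\hat g\tau]\le Cm^{-1/2}$, and Lemma S1(b) applies.

**Lower bounds.** By Lemma S4, only the terms in $k$ remain. Let $X$ be uniform on $\mathcal X_0$, and now write $m=n/k\ge1$. Let $K$ be the smallest even integer with $2^K\ge2k$. We use two families indexed by $u\in[-1,1]$, with a scale $r\le1/4$ to be chosen.

| Family | $(d_0,d_1)$ | $(t_0,t_1)$ | $U$ | $\Delta$ |
|---|---|---|---|---|
| I | $(r+ru,\ r-ru)$ | $(1-d_0,\ 1-d_1)$ | $r+ru-2(1+\ell)ru_+$ | $-2\ell ru$ |
| II | $(r,\ r)$ | $(\frac12,\ \frac12+ru)$ | $r-(1+\ell)ru_+$ | $-(1+\ell)ru$ |

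Both families are feasible, and $|U|,|\Delta|\le B=2Lr$. We take the priors on $u$ from Lemma S5 in three ways.

1. For any $\ell$, use family I with $b=1/(2+2\ell)$ and symmetric priors. Then $\delta\ge c/K$.
2. For $\ell>1$, use family II with $b=1/(1+\ell)<1/2$ and symmetric priors. Then $\delta\ge c(\ell-1)/K$.
3. For follow-only learners, use family II with $b=1/(1+\ell)$ and the first form of the lemma. Then $\delta\ge c/K$.

In each case, the conditions of Lemma S3 on $U$ hold with $g=r\delta$. In the first two cases, symmetry gives $\int\Delta\,d\nu_\pm=0$.

It remains to bound $T$ and $\iota$. In either family, one observation in a stratum has law $Q_u=(1+u\phi)Q_0$, where $\int\phi\,dQ_0=0$. The quantity $\chi=\int\phi^2dQ_0$ satisfies

$$\chi=\frac r{1-r}\le2r\quad\text{(family I)},\qquad \chi=\frac12\Big(2r^2+\frac{r^2}{1/2-r}\Big)\le3r^2\quad\text{(family II)}.$$

Put $\beta=\delta/(64L)$. Choose $r=\beta^2/(2m)$ in family I and $r=\beta/\sqrt{3m}$ in family II. Then $r\le1/4$ and $m\chi\le\beta^2\le1/4$.

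Condition on the covariates, and let $n_j$ be the number of observations at $x_j$. Given $u$, their density with respect to $Q_0^{n_j}$ is

$$\prod_{i=1}^{n_j}(1+u\phi_i)=\sum_{I\subseteq\{1,\dots,n_j\}}u^{|I|}\prod_{i\in I}\phi_i .$$

The products on the right are orthogonal, with squared norms $\chi^{|I|}$. The moments of $\nu_+$ and $\nu_-$ agree up to order $K$ and differ by at most $2$ afterwards. The total variation distance between the two mixtures at $x_j$ is therefore at most

$$\Big\{\sum_{i>K}\binom{n_j}{i}\chi^i\Big\}^{1/2}.$$

Given the covariates, the strata are independent in each world. Moreover, $\mathbb E\binom{n_j}{i}\le m^i/i!$. Summing over strata and applying Jensen's inequality,

$$T\le k\Big\{\sum_{i>K}\frac{(m\chi)^i}{i!}\Big\}^{1/2}\le k2^{-K}\le\frac12 .$$

The same calculation for two fixed values of $u$ in a single stratum gives $\iota\le(e^{m\chi}-1)^{1/2}\le2\beta$. Hence $4B\iota\le r\delta/4$, and Lemma S3 with $\mu=1$ gives regret at least $r\delta/8$. In the three cases, this is at least

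$$\frac{c}{K^3}\,\frac kn,\qquad \frac{c(\ell-1)^2}{K^2}\sqrt{\frac kn},\qquad \frac{c}{K^2}\sqrt{\frac kn},$$

respectively. Since $K\le C\log k$, the theorem follows. ∎

### S2.5 Proof of Corollary 1

For (b) and (c), use the two lower-bound constructions of Section S2.3 with $\alpha=0$, $\epsilon_D=0$ and $\epsilon_Y=1$. Then $\mu=1$, so no neutral point is needed, and $d_0=d_1=1/8$ are constant.

For (a), divide $\mathcal X_0$ into $J^s$ equal cubes, and apply the first rule of (5) with the cubes as strata. Fix a cube of positive probability, and let $m$ be $n'$ times that probability. Let $\bar d_z$ be the conditional mean of $d_z$ on the cube. If $\bar d_0+\bar d_1=0$, then $G_x\equiv0$ almost surely there.

Otherwise, on $\{N\ge2\}$, the conditional mean of $\hat\lambda$ is $\bar\lambda=\bar d_0/(\bar d_0+\bar d_1)$. Since $\ell\le1$, inequality (S2) gives, for $x$ in the cube,

$$G_x(\bar\lambda)\le\big|(1-\bar\lambda)d_0(x)-\bar\lambda d_1(x)\big|\le\max_z|d_z(x)-\bar d_z|\le\frac{\sqrt s}{J}.$$

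The event $\{N\le1\}$ adds at most $4|\Delta(x)|/\{m(\bar d_0+\bar d_1)\}$ to $\mathbb E\,G_x(\hat\lambda)$. The average of this quantity over the cube is at most $4L/m$. By Lemma S1(a), the regret is at most

$$C\sqrt{v/n}+\frac{\sqrt s}{J}+\frac{4LJ^s}{n'} .$$

Taking $J=\lceil n^{1/(s+1)}\rceil$ completes the proof. ∎
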